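# A Gaussian Isoperimetric Inequality for Semidefinite Verification of Neural Networks on Data with Gaussian Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepSDP verifies the robustness of a neural network (NN) on a Euclidean ball through a semidefinite programming (SDP) relaxation. Since the relaxation is not always exact, one may hope to choose the NN so that little is lost. We determine how much this can achieve when the moments of the data in $\mathbb R^d$ agree with those of the standard Gaussian up to degree $k$.

We consider all relaxations of size $R$ in which the ball enters through one linear constraint, with $\log R$ below $\min\{d,k\}$ by logarithmic factors. Distances certified by them obey the Gaussian isoperimetric inequality, however far apart the classes really are. For sets of constant measure, the error is $\sqrt{(d/k)\log R}$ up to logarithmic factors, which is optimal for this class of relaxations. When the error vanishes, the sharp Gaussian constant is recovered. A version without the sharp constant covers bound tightening and branch-and-bound over a fixed list of statistics.

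As an application, we construct a task on which a polynomial-size NN is robust at radius $\sqrt d/\mathrm{polylog}\,d$. On this task, the best accuracy that a single relaxation of prescribed quasi-polynomial size certifies at radius $\rho$, over all NNs, is $\frac12+\Phi(-2\rho)+o(1)$, where $\Phi$ is the normal distribution function. An affine classifier attains it.

**Key words.** Neural network, Safety verification, Semidefinite relaxations, Gaussian isoperimetry, Positive semidefinite rank.

**MSC Classification.** 90C22, 68T07, 60E15, 68Q17.

## 1 Introduction

Neural networks (NNs) can change their decisions under small perturbations of the input, and safety-critical applications call for proofs that they do not. Consider an $L$-layer feed-forward NN $f:\mathbb R^d\to\mathbb R$,

$$x^{i+1}=\phi(W^ix^i+b^i)\quad(i=0,\dots,L-1),\qquad f(x^0)=W^Lx^L+b^L,\tag{1}$$

where $\phi$ is the element-wise ReLU. The NN is *robust* at $\hat x$ with radius $\rho$ if $f$ keeps its sign on the closed Euclidean ball $B(\hat x,\rho)$.

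Raghunathan et al. [15] verified robustness by an SDP relaxation, and Fazlyab et al. [7] developed the dual form, DeepSDP. Zhang [21] and Azuma, Kim and Yamashita [1] studied when the relaxation is exact for a given single-layer NN, and [1] raises the extension to other networks. In practice the NN is not given: it is designed and trained so that it can be verified. Barriers for particular relaxations [13, 18] leave this freedom open, and expressivity theorems [2, 13] show that it can remove a relaxation gap. We therefore ask how much robustness an SDP of moderate size can certify on given data, when the NN is chosen as well as possible.

For Gaussian data there is an obstruction that has nothing to do with verification. By the isoperimetric inequality [4, 20], no classifier with balanced outputs is more robust than a half-space [6]. That argument fails for well-separated classes. Classes can be almost $\sqrt d$ apart even when the data have many Gaussian moments.

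The main contribution of this paper is that the obstruction persists for *certified* robustness whenever the moments up to degree $k$ are Gaussian. No assumption is made on the depth, the weights or the labels. The size $R$ of the relaxation is assumed to be below $e^{\min\{d,k\}}$ by logarithmic factors in the exponent, and the ball must enter through one linear constraint.

1. Certified distances satisfy the Gaussian isoperimetric inequality. For sets of constant measure, the error is $\sqrt{(d/k)\log R}$ up to logarithmic factors (Theorem 5.1). The error is optimal up to such factors among these relaxations (Proposition 6.4).
2. Up to constants, the same bound holds for adaptive bound tightening and branch-and-bound over a fixed list of statistics. The size of the search tree enters logarithmically (Theorem 5.3).
3. On a task with a small and very robust NN, we determine the optimal accuracy certified by a single relaxation of quasi-polynomial size, at every radius. On a second task, a small NN is robust at radius $\Omega(\sqrt d)$. There, polynomial-size branch-and-bound of the kind in item 2 certifies only radius $O(\log^3d)$ with nontrivial accuracy, for every NN (Theorem 6.3).

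The starting point is the two-stage decomposition of [1]. The centre $\hat x$ occurs only in the objective of its inner problem. One fixed spectrahedron must therefore serve all data points, and this yields a positive semidefinite (PSD) factorization of the matrix $\|\hat x-x\|^2-\rho^2$.

Such factorizations are the standard tool for lower bounds on SDP size [8, 12], and Hrubeš [10] studied shifted distance matrices in the linear case. Exponential lower bounds were recently obtained for matchings [14] and constraint satisfaction [11]. The closest result is [22], which treats matrices indexed by $k$-wise uniform Boolean strings and, as we do, applies noise to both factors. Its exponent has order $k\varepsilon^{3/2}$ for noise rate $\varepsilon$.

In our problem $\varepsilon\approx\rho^2/d$. For $k\approx d$, such an exponent is informative only when $\rho\gtrsim d^{1/6}$. We prove the exponent $k\varepsilon$, up to logarithmic factors, in Gaussian space. This linear dependence is what reaches the isoperimetric scale. For constant $\varepsilon$, the exponent in [22] is better than ours by logarithmic factors.

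Our transfer from the data to the Gaussian is in the spirit of dense model theorems [16]. Moment matching was used by Bubeck et al. [5] to show that robust classifiers are hard to *learn* by statistical queries, whereas here the NN may be tailored to the distribution. Our examples use codes as Holmgren and Wein [9] do.

Section 2 collects facts on Gaussian space, and Section 3 describes the relaxations. Section 4 proves the transfer theorem. Section 5 contains the isoperimetric inequalities and Section 6 the examples. Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb S^r$ for the symmetric $r\times r$ matrices, $\mathbb S^r_+$ for the PSD ones, and $A\bullet B=\operatorname{tr}(A^{\mathrm T}B)$. The negative part of $A\in\mathbb S^r$ is $A_-\succeq O$. The norm $\|\cdot\|$ is Euclidean or Frobenius. The standard Gaussian measure is $\gamma$, and $\|h\|_2^2=\mathbb E_\gamma\|h\|^2$. Sets and maps are Borel. The letters $c,C,C_0,C_1$ denote positive absolute constants.

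### 2.2 Hermite expansions

Let $H_\beta$, $\beta\in\mathbb N^d$, be the orthonormal Hermite polynomials. Let $\Pi_j$ be the projection onto degree $j$, and put $h^{>w}=\sum_{j>w}\Pi_jh$ and $U_zh=\sum_jz^j\Pi_jh$.

For $\lambda\in[0,1]$ and $\sigma=1-\lambda^2$, we have $U_\lambda h(y)=\mathbb E\,h(\lambda y+\sqrt\sigma\,\xi)$ with $\xi\sim\gamma$. Hence $T_t:=U_{e^{-t}}$ is a self-adjoint semigroup that preserves positive semidefiniteness. We use the addition formula

$$H_\nu(\lambda y+\sqrt\sigma\,\xi)=\sum_{\beta\le\nu}\binom\nu\beta^{1/2}\lambda^{|\nu-\beta|}\sigma^{|\beta|/2}H_{\nu-\beta}(y)H_\beta(\xi)\tag{2}$$

and the identity $\sum_{|\beta|=u}\binom\nu\beta=\binom{|\nu|}u$. Define

$$D_\sigma^\beta h(y)=\mathbb E[h(\lambda y+\sqrt\sigma\,\xi)H_\beta(\xi)].$$

For vector- or matrix-valued $h,g$, Parseval's identity and (2) give

$$U_\lambda(hg^{\mathrm T})=\sum_\beta D^\beta_\sigma h\,(D^\beta_\sigma g)^{\mathrm T},\tag{3}$$

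$$\sum_{|\beta|=u}\|\Pi_jD_\sigma^\beta h\|_2^2=\|\Pi_{j+u}h\|_2^2\;\mathbb P\{\mathrm{Bin}(j+u,\sigma)=u\}.\tag{4}$$

### 2.3 Isoperimetry and the data

Put $\Delta(p,q)=\max\{0,-\Phi^{-1}(p)-\Phi^{-1}(q)\}$. The Gaussian isoperimetric inequality [4, 20] states that

$$\gamma(A)\ge p>0,\quad\gamma(A')\ge q>0\quad\Longrightarrow\quad\operatorname{dist}(A,A')\le\Delta(p,q).\tag{5}$$

Half-spaces give equality, and $\Delta(p,p)\le2\sqrt{2\log(1/p)}$.

**Assumption 2.1.** The data distribution $\mu$ on $\mathbb R^d$ satisfies $\mathbb E_\mu h=\mathbb E_\gamma h$ for every polynomial $h$ of degree at most $k$, where $k\ge2$.

Under this assumption, the $H_\beta$ with $|\beta|\le k/2$ are orthonormal in $L^2(\mu)$. For $j\le k/2$, we put $\Pi^\mu_jP=\sum_{|\beta|=j}\mathbb E_\mu[PH_\beta]\,H_\beta$.

## 3 Semidefinite relaxations for NNs

### 3.1 Formulation of DeepSDP

Let $x$ stack $x^0,\dots,x^L$, and let the block $X^{i,j}$ of $X$ stand for $x^i(x^j)^{\mathrm T}$. The primal relaxation minimizes $W^Lx^L+b^L$ subject to

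$$x^{i+1}\ge0,\quad x^{i+1}\ge W^ix^i+b^i,\quad\operatorname{diag}\big(X^{i+1,i+1}-X^{i+1,i}(W^i)^{\mathrm T}\big)=b^i\odot x^{i+1},\tag{6a}$$

$$X\succeq xx^{\mathrm T},\tag{6b}$$

$$\operatorname{tr}X^{0,0}-2\hat x^{\mathrm T}x^0+\|\hat x\|^2\le\rho^2,\tag{6c}$$

and possibly valid cuts. DeepSDP is its dual. We call $\hat x$ *certified positive* if these constraints are inconsistent with $W^Lx^L+b^L\le0$, and define *certified negative* symmetrically. By weak duality, this includes every point certified by DeepSDP.

**Remark 3.1.** The talk [1] states that (6) is exact for every single-layer NN and every ball. That statement needs further hypotheses. Take $x^1=\phi(x^0-2)$ on $[-1,1]$, so that the true output is $0$. Mix $(x^0,x^1)=(0,0)$ and $(3,1)$ with weights $8/9$ and $1/9$. The moments of this mixture satisfy (6) and give $x^1=1/9$. We do not use the statement.

### 3.2 Semidefinite models

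Only (6c) involves $\hat x$. The next definition keeps this feature and nothing else.

**Definition 3.2.** A *model* of size $R$ for $S'\subseteq\mathbb R^d$ consists of

- the intersection $\mathcal K$ of $\mathbb S^R_+$ with an affine subspace;
- affine maps $\pi:\mathbb S^R\to\mathbb R^d$ and $\pi_0:\mathbb S^R\to\mathbb R$;
- a lifting $Y:S'\to\mathcal K$ with $\pi(Y(x))=x$ and $\pi_0(Y(x))=\|x\|^2$.

The model *excludes* $B(\hat x,\rho)$ if $\pi_0(Y)-2\hat x^{\mathrm T}\pi(Y)+\|\hat x\|^2>\rho^2$ for all $Y\in\mathcal K$.

Linear inequalities are included by placing slack variables on the diagonal. For an NN with $n$ neurons, take (6a), (6b), all pairwise cuts and $W^Lx^L+b^L\le0$. They form a model of size $O((d+n)^2)$ for $\{f\le0\}$. It excludes $B(\hat x,\rho)$ exactly when $\hat x$ is certified positive.

Other activations, auxiliary variables and higher moments are allowed. Constraints that depend on $\hat x$ through computed bounds are treated in Section 5.2. Products of (6c) with other constraints, such as the localizing matrices of the ball, are not covered.

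The following is the usual factorization argument [8].

**Lemma 3.3.** Suppose that a model of size $R$ for $S'\neq\emptyset$ excludes $B(\hat x,\rho)$ for all $\hat x\in S$. Then there are PSD-valued maps $P,Q$ of order at most $R+1$ such that

$$P(\hat x)\bullet Q(x)=\|\hat x-x\|^2-\rho^2\qquad(\hat x\in S,\ x\in S').\tag{7}$$

*Proof.* Let $Q(x)=\operatorname{diag}(1,Y(x))$, restricted to the sum of the ranges of these matrices. Their linear span $\mathcal L$ then contains a positive definite matrix $Q_0$.

Homogenize $\pi_0-2\hat x^{\mathrm T}\pi+\|\hat x\|^2-\rho^2$ to a linear functional on $\mathcal L$. It is nonnegative on the PSD members of $\mathcal L$ whose homogenizing entry is positive, since these are multiples of points of $\mathcal K$. Adding small multiples of $Q_0$ extends this to all PSD members.

As $\mathcal L$ meets the interior of the PSD cone, the functional is represented by some $P(\hat x)\succeq O$. The choice of least norm is semialgebraic in $\hat x$, hence Borel. ∎

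## 4 Transferring positive semidefiniteness to Gaussian space

We construct a linear map from functions on the data to functions on Gaussian space. It adds very little noise and preserves positive semidefiniteness up to an exponentially small error.

### 4.1 Smoothed PSD functions as sums of squares

**Lemma 4.1.** Let $J\ge2$ and $0<\varepsilon\le1$, and let $w\ge1000J(\log J)^2/\varepsilon$ be an integer. For every $F:\mathbb R^d\to\mathbb S^r$ with $O\preceq F\preceq I$, there are $h_1,h_2,\ldots:\mathbb R^d\to\mathbb R^r$ such that

$$O\preceq T_\varepsilon F-\sum_ih_ih_i^{\mathrm T}\preceq e^{-J}I,\qquad\sum_i\|h_i^{>w}\|_2^2\le2re^{-2J}.$$

*Proof.* Choose the integer $q\ge2$ with $2^{q-2}<J\le2^{q-1}$. For $l=0,\dots,q$, put

$$\sigma_l=\varepsilon2^{l-q-1},\qquad t_l=-\tfrac12\log(1-\sigma_l)\le\sigma_l,\qquad u_l=3l^22^l,$$

$$\Gamma_{l,u}=\sum_{|\beta|=u}(D^\beta_{\sigma_l}F)^2.$$

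By (3), $\sum_u\Gamma_{l,u}=T_{t_l}(F^2)\preceq I$.

*Step 1: a doubling identity.* We claim that

$$T_{t_{l+1}-t_l}\Gamma_{l,u}=\sum_{v\ge u}\binom vu2^{-v}\,\Gamma_{l+1,v}.\tag{8}$$

Fix $y$ and consider

$$\Psi(\xi,\xi')=F\big(e^{-t_{l+1}}y+\sqrt{\sigma_l}\,(\xi+\xi')\big)=\sum_\nu D^\nu_{\sigma_{l+1}}F(y)\,H_\nu\Big(\frac{\xi+\xi'}{\sqrt2}\Big).$$

The left side of (8) at $y$ is the sum of the squared Hermite coefficients of $\Psi$ whose degree in $\xi$ is $u$. Expanding each $H_\nu$ by (2) with $\lambda^2=1/2$ gives the right side.

*Step 2: one round.* Define $\omega_0(u)=\mathbf 1_{u=0}$ and

$$\omega_{l+1}(v)=\mathbf 1_{v\le u_{l+1}}\,\mathbb E\,\omega_l(\mathrm{Bin}(v,\tfrac12)),\qquad A_l=\sum_u\omega_l(u)\Gamma_{l,u}.$$

Since $A_0=(T_{t_0}F)^2$, we have $T_{t_0}F=A_0+B_0$ with $O\preceq B_0\preceq a_0I$, where $a_0=1/4$.

By (8), $T_{t_{l+1}-t_l}A_l=A_{l+1}+B_{l+1}$, where $B_{l+1}\succeq O$ collects the terms with $v>u_{l+1}$. We have $0\le\omega_l(u)\le\mathbf 1_{u\le u_l}$. So Hoeffding's inequality bounds each coefficient in $B_{l+1}$ by

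$$\mathbb P\{\mathrm{Bin}(u_{l+1},\tfrac12)\le u_l\}\le\exp\Big(-\frac{2(u_{l+1}/2-u_l)^2}{u_{l+1}}\Big)\le e^{-3\cdot2^l}=:a_{l+1}.$$

Thus $O\preceq B_l\preceq a_lI$ for all $l$. Writing $A_q[F]$ to show the dependence on $F$, we obtain

$$T_tF=T_{t-t_q}A_q[F]+\sum_{l=0}^qT_{t-t_l}B_l\qquad(t\ge t_q).\tag{9}$$

*Step 3: recursion on the remainders.* Put $\kappa=2^q/\varepsilon$, so that $\kappa t_l\le2^{l-1}$. Then $\sum_la_l\le1/2$ and $\sum_la_le^{\kappa t_l}\le1$. We claim that, for all $t\ge0$ and all $O\preceq F\preceq I$,

$$T_tF=\sum_ic_iT_{s_i}A_q[F_i]+E,\qquad O\preceq E\preceq e^{\kappa(t_q-t)}I.$$

Here the sum is finite, $c_i,s_i\ge0$, $\sum_ic_i\le2$ and $O\preceq F_i\preceq I$.

For $t<t_q$, take $E=T_tF$. Otherwise use (9), and apply the claim inductively to $B_l/a_l$ at the time $t-t_l\le t-t_0$. The two bounds on the $a_l$ close the induction. At $t=\varepsilon$, the remainder is at most $e^{-\kappa\varepsilon/2}I\preceq e^{-J}I$.

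*Step 4: degrees.* The matrix $A_q[F_i]$ is the sum of $hh^{\mathrm T}$ over the columns $h$ of the matrices $\omega_q(|\beta|)^{1/2}D^\beta_{\sigma_q}F_i$ with $|\beta|\le u_q$. The choice of $w$ gives $w\sigma_q\ge2u_q$. By (4) and Chernoff's bound, these columns satisfy

$$\sum_h\|h^{>w}\|_2^2\le r\,\mathbb P\{\mathrm{Bin}(w,\sigma_q)\le u_q\}\le re^{-u_q/4}\le re^{-2J}.$$

By (3), applying $T_{s_i}$ gives another sum of squares. By (4), its total mass above degree $w$ is no larger. Summing with the weights $c_i$ completes the proof. ∎

### 4.2 A truncation that acts as a bounded multiplier

The squares in Lemma 4.1 are only approximately polynomial. To discard their tails, we need a polynomial version of a data function whose products with low-degree polynomials remain bounded.

**Lemma 4.2.** Let Assumption 2.1 hold. Let $t=\lfloor k/4\rfloor$, $0<\varepsilon\le1$ and $w\ge1$, with $t\ge32w\log^2(4e/\varepsilon)$. Put $\zeta=(2/\varepsilon)e^{-\varepsilon t/2}$.

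There are reals $\psi_0,\dots,\psi_t$ with $|\psi_j-e^{-\varepsilon j}|\le\zeta$ and the following property. If $O\preceq P\preceq I$ and $g=\sum_{j\le t}\psi_j\Pi_j^\mu P$, then every vector polynomial $u$ of degree at most $w$ satisfies

$$\mathbb E_\gamma[u^{\mathrm T}gu]\ge-\zeta\|u\|_2^2,\qquad\|gu\|_2\le(1+\zeta)\|u\|_2.$$

*Proof.* Let $\lambda=e^{-\varepsilon}$ and $n=t+w\le k/2$. Take vector polynomials $u,v$ of degrees at most $w,n$ with $\|u\|_2=\|v\|_2=1$. Consider the polynomial

$$\Theta(z)=\mathbb E_\mu[P\bullet U_z(uv^{\mathrm T})]=\sum_j\theta_jz^j.$$

For $j\le t$, we have $\theta_j=\mathbb E_\gamma[u^{\mathrm T}(\Pi^\mu_jP)v]$.

For $u=\sum_\nu\hat u_\nu H_\nu$, put $u^z_\beta=\sum_{\nu\ge\beta}\hat u_\nu\binom\nu\beta^{1/2}z^{|\nu-\beta|}H_{\nu-\beta}$. By (2) and (3),

$$U_z(uv^{\mathrm T})=\sum_\beta(1-z^2)^{|\beta|}u_\beta^z(v_\beta^z)^{\mathrm T}$$

for $z\in[0,1]$. Both sides are polynomials in $z$, so this holds for all $z\in\mathbb C$. Moreover, for $s\ge0$,

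$$\sum_\beta s^{|\beta|}\|u^z_\beta\|_2^2=\sum_\nu\|\hat u_\nu\|^2(|z|^2+s)^{|\nu|}.$$

The same holds for $v$. By Assumption 2.1, all these norms are unchanged when $\gamma$ is replaced by $\mu$.

Apply the Cauchy–Schwarz inequality with $s=|1-z^2|\sqrt{n/w}$ for $u$ and $s=|1-z^2|\sqrt{w/n}$ for $v$. This gives

$$|\Theta(z)|\le e^{a|1-z|}\quad(|z|\le1),\qquad a:=2\sqrt{wn}.$$

Taking $s=1-\lambda^2$ for both gives $|\Theta(\lambda)|\le1$. Also $\Theta(\lambda)\ge0$ when $u=v$.

On the open unit disc, define

$$\Omega(z)=\exp\Big(-a(1-z)\log\frac{2e}{1-z}\Big).$$

Write $1-z=\varrho e^{i\varphi}$, with $\varrho<2$ and $|\varphi|<\pi/2$. Then

$$\operatorname{Re}\Big[(1-z)\log\frac{2e}{1-z}\Big]=\varrho\Big(\cos\varphi\,\log\frac{2e}\varrho+\varphi\sin\varphi\Big)\ge\varrho(\cos\varphi+\varphi\sin\varphi)\ge\varrho.$$

Hence $\Omega$ and $\Omega\Theta$ are bounded by $1$, and so are their Taylor coefficients.

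Let $\Omega_{\le i}$ be the Taylor polynomial of $\Omega$ of degree $i$, and set $\psi_j=\lambda^j\Omega_{\le t-j}(\lambda)/\Omega(\lambda)$. Truncating the series of $\Omega\Theta$ and of $z^j\Omega$ at degree $t$ shows that both $|\Theta(\lambda)-\sum_{j\le t}\psi_j\theta_j|$ and $|\psi_j-\lambda^j|$ are at most

$$\frac{\lambda^{t+1}}{(1-\lambda)\Omega(\lambda)}\le\frac2\varepsilon\exp\Big(-\varepsilon t+a\varepsilon\log\frac{4e}\varepsilon\Big)\le\zeta.$$

The last step uses $a\le2\sqrt{2wt}$ and the hypothesis on $t$.

Finally, $\sum_{j\le t}\psi_j\theta_j=\mathbb E_\gamma[u^{\mathrm T}gv]$. Taking $v=u$, and then $v$ proportional to $gu$, proves the two claims. ∎

### 4.3 The transfer theorem

**Theorem 4.3.** There is a constant $C_1$ with the following property. Let Assumption 2.1 hold, let $J\ge2$, and suppose that $\varepsilon:=C_1J\log^4k/k\le1$. Define

$$\mathcal TP=\sum_{j\le k/4}e^{-2\varepsilon j}\,\Pi_j^\mu P.$$

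Then every $P:\mathbb R^d\to\mathbb S^r$ with $O\preceq P\preceq I$ satisfies

$$\mathbb E_\gamma\operatorname{tr}(\mathcal TP)_-\le10\,re^{-J}.$$

*Proof.* Take $w=\lceil1000J(\log J)^2/\varepsilon\rceil$. For large $C_1$, we have $J\le k$ and $1/\varepsilon\le k$, and so $w\le Ck/(C_1\log^2k)$. Hence Lemma 4.2 applies. Since $\varepsilon t\ge32\varepsilon w\log^2(4e/\varepsilon)$, we have $\zeta\le e^{-J}$. Bessel's inequality gives $\|g\|_2\le2\sqrt r$.

Let $F(y)$ be the projector onto the negative eigenspaces of $T_\varepsilon g(y)$. Then

$$\mathbb E_\gamma\operatorname{tr}(T_\varepsilon g)_-=-\mathbb E_\gamma[g\bullet T_\varepsilon F].$$

Decompose $T_\varepsilon F$ by Lemma 4.1. The remainder contributes at most $2re^{-J}$ in absolute value.

For the squares, put $e_i=h_i^{>w}$ and $u_i=h_i-e_i$. Then

$$h_i^{\mathrm T}gh_i=u_i^{\mathrm T}gu_i+e_i^{\mathrm T}gu_i+e_i^{\mathrm T}gh_i.$$

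Since $\sum_ih_ih_i^{\mathrm T}\preceq I$, we have $\sum_i\|u_i\|_2^2\le r$ and $\sum_i\|gh_i\|_2^2\le\|g\|_2^2\le4r$. Lemma 4.2 gives $\sum_i\|gu_i\|_2^2\le4r$. By the Cauchy–Schwarz inequality,

$$\sum_i\mathbb E_\gamma[h_i^{\mathrm T}gh_i]\ge-\zeta r-4\sqrt r\cdot\sqrt{2r}\,e^{-J}\ge-7re^{-J}.$$

Therefore $\mathbb E_\gamma\operatorname{tr}(T_\varepsilon g)_-\le9re^{-J}$. Finally, $\|\mathcal TP-T_\varepsilon g\|_2\le\zeta\sqrt r$, which changes this expectation by at most $\zeta r$. ∎

We also use three immediate properties of $\mathcal T$:

- $\mathcal T1=1$.
- $\|\mathcal TP\|_2^2\le\mathbb E_\mu\|P\|^2$.
- $\mathbb E_\gamma[h\,\mathcal TP]=\mathbb E_\mu[P\,T_{2\varepsilon}h]$ for polynomials $h$ of degree at most $k/4$.

## 5 Isoperimetry for certified distances

### 5.1 A single relaxation

**Theorem 5.1.** There is a constant $C_0$ with the following property. Let Assumption 2.1 hold, and let $0<\alpha<1$ and $0<\theta\le1/2$. Let $S,S'$ have $\mu$-measure at least $\alpha$. Suppose that a model of size $R$ for $S'$ excludes $B(\hat x,\rho)$ for every $\hat x\in S$. Put

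$$\Lambda=\log\frac{Rdk}{\alpha\theta}.$$

If $\Lambda\le d$ and $C_0\Lambda\log^4k\le k$, then

$$\rho\le\Delta\big((1-\theta)\mu(S),\,(1-\theta)\mu(S')\big)+C_0\sqrt{\frac{d\,\Lambda\log^4k}{\theta k}}.\tag{10}$$

*Proof.* Put $N=e^\Lambda$ and $J=80\Lambda$. Let $\varepsilon$ and $\mathcal T$ be as in Theorem 4.3, and put $\lambda=e^{-2\varepsilon}$. For large $C_0$, we have $1/k\le\varepsilon\le1$ and $k\ge1000$. Note that $1/N\le\alpha\theta/k$.

*Step 1: bounded factors.* Take $P,Q$ from Lemma 3.3. Delete from $S$ and $S'$ the points with $\|x\|>N$. Delete a further set of measure at most $1/N$ from $S'$, so that $Q$ is bounded on $S'$.

Let $\bar Q=\mathbb E_\mu[\mathbf 1_{S'}Q]$. After deleting a null set and restricting to the range of $\bar Q$, replace $(P,Q)$ by

$$(\bar Q^{1/2}P\bar Q^{1/2},\ \bar Q^{-1/2}Q\bar Q^{-1/2}).$$

This preserves (7). Averaging (7) over $x$ gives $\operatorname{tr}P\le4N^2$. Also $\mathbb E_\mu[\mathbf 1_{S'}\operatorname{tr}Q]\le R+1$, so we may delete the points with $\operatorname{tr}Q>N^2$. Each of $S,S'$ has now lost measure at most $3/N$, and $\rho\le2N$.

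Extend $P,Q$ by zero, and put

$$V(x)=\mathbf 1_S(x)\begin{bmatrix}1&x^{\mathrm T}\\x&xx^{\mathrm T}\end{bmatrix},\qquad Z=\operatorname{diag}(P,V).$$

Define $V'$ and $Z'=\operatorname{diag}(Q,V')$ from $S'$ in the same way. The matrices $Z,Z'$ have order at most $N$ and lie between $O$ and $4N^2I$. Identity (7) becomes $P(\hat x)\bullet Q(x)=\mathcal B(V(\hat x),V'(x))$ for all $\hat x,x\in\mathbb R^d$, where

$$\mathcal B(V,V')=V'_{00}\operatorname{tr}V_{11}+V_{00}\operatorname{tr}V'_{11}-2V_{10}^{\mathrm T}V'_{10}-\rho^2V_{00}V'_{00}.$$

By bilinearity,

$$\mathcal TP(y)\bullet\mathcal TQ(y')=\mathcal B(\mathcal TV(y),\mathcal TV'(y'))\qquad\text{for all }y,y'.\tag{11}$$

*Step 2: a large Gaussian set for $S$.* We have $\|\mathcal TZ\|_2\le N^3$, and Theorem 4.3 gives $\mathbb E_\gamma\operatorname{tr}(\mathcal TZ)_-\le N^{-76}$. Put $\eta=N^{-50}$. Call $y$ *regular* if

$$\|y\|^2\le N^{26},\qquad\|\mathcal TZ(y)\|\le N^{16},\qquad\mathcal TZ(y)\succeq-\eta I,\qquad\mathcal T\mathbf 1_S(y)\le1+\eta.$$

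By Markov's inequality, and Theorem 4.3 for $1-\mathbf 1_S$, the irregular points have Gaussian measure at most $N^{-24}$.

Let $M_y\succeq O$ be the matrix of the quadratic function $x\mapsto\|x-y/\lambda\|^2$. Its entries have degree at most two in $y$, so

$$\mathbb E_\gamma[M_y\bullet\mathcal TV(y)]=\mu(S)\,d\,(1-\lambda^2)/\lambda^2\le54\,\varepsilon d\,\mu(S).$$

The $L^4(\gamma)$ norm of $\operatorname{tr}M_y=d+\|y\|^2/\lambda^2$ is at most $N$. By Hölder's inequality, the irregular points contribute at most $N^3\cdot N\cdot N^{-6}$ in absolute value to this expectation.

For regular $y$, put

$$\tilde V=\mathcal TV(y)+\eta I\succeq O,\qquad p(y)=\tilde V_{00},\qquad m(y)=M_y\bullet\tilde V\ge0.$$

Then $0\le p\le1+2\eta$, and

$$\int_{\rm reg}p\,d\gamma\ge\mu(S)-N^{-12},\qquad\int_{\rm reg}m\,d\gamma\le60\,\varepsilon d\,\mu(S).$$

Put $\tau=240\varepsilon d/\theta$. Let $\mathcal G$ be the set of regular $y$ with $p(y)\ge1/N$ and $m(y)\le\tau p(y)$. The regular points outside $\mathcal G$ contribute at most $1/N+\theta\mu(S)/4$ to $\int p\,d\gamma$. Hence

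$$\gamma(\mathcal G)\ge(1-\theta/4)\mu(S)-2/N.$$

This is at least $1-\theta$ times the measure of the original set $S$. Define $\mathcal G'$, $\tilde V'$ and $p'$ from $S'$ in the same way.

*Step 3: the two Gaussian sets are far apart.* Let $y\in\mathcal G$ and $y'\in\mathcal G'$. Since $\mathcal TP(y)+\eta I$ and $\mathcal TQ(y')+\eta I$ are PSD, the left side of (11) is at least $-N^{-33}$. Adding $\eta I$ to both arguments of $\mathcal B$ changes its value by at most $N^{-31}$. So $\mathcal B(\tilde V,\tilde V')\ge-N^{-30}$.

The PSD matrices $\tilde V/p(y)$ and $\tilde V'/p'(y')$ have corner entry $1$. They are therefore the moment matrices of independent random vectors $X,X'$. These satisfy

$$\mathbb E\|X-X'\|^2\ge\rho^2-N^{-28},\qquad\mathbb E\|X-y/\lambda\|^2\le\tau,\qquad\mathbb E\|X'-y'/\lambda\|^2\le\tau.$$

Minkowski's inequality gives $\rho\le\|y-y'\|/\lambda+3\sqrt\tau$.

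By (5), $\operatorname{dist}(\mathcal G,\mathcal G')$ is at most the first term of (10). That term is at most $3\sqrt\Lambda\le3\sqrt d$. Since $1/\lambda-1\le7\varepsilon$, the factor $1/\lambda$ adds at most $21\sqrt{\varepsilon d}$. This proves (10). ∎

### 5.2 Bound tightening and branch-and-bound

Practical verifiers compute bounds on the neurons, add constraints that depend on these bounds, and branch.

Fix a list of *statistics* $z_1,\dots,z_M:\mathbb R^d\to\mathbb R$ that contains $f$ and is closed under negation. Typical statistics are the inputs and the pre-activations. A *box* is a vector $u\in(\mathbb R\cup\{\infty\})^M$, and it represents the set

$$\mathcal X(u)=\{x: z_j(x)\le u_j\text{ for all }j\}.$$

**Assumption 5.2.** Each box $u$ has a model of size at most $R$ for $\mathcal X(u)$. If $u\le u'$ and the model for $u'$ excludes a ball, then so does the model for $u$.

The assumption holds for (6) strengthened by the usual constraints derived from bounds $\underline z\le z\le\overline z$. These are the bounds themselves, the products $(z-\underline z)(\overline z-z)\ge0$, triangle inequalities, and the equations of stable neurons. Shrinking the intervals only strengthens this system.

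A *verification tree* at $\hat x$ is a finite rooted tree of boxes. It has three kinds of node.

- At a *leaf*, the model excludes $B(\hat x,\rho)$.
- A *branching* node has two children, which add $z_j\le\vartheta$ and $z_j\ge\vartheta$.
- A *tightening* node has one child, which adds $z_j\le\vartheta$. This is allowed if, for every $\vartheta'>\vartheta$, the box with $z_j\ge\vartheta'$ added would be a leaf.

The *size* of the tree is the number of leaves and tightening nodes. All choices may depend arbitrarily on $\hat x$. A tree whose root is the box $\{f\le0\}$ certifies $\hat x$ as positive.

**Theorem 5.3.** Let Assumptions 2.1 and 5.2 hold. For $0<\alpha<1$ and $K\ge1$, put

$$\Lambda=\log(2Rdk/\alpha)+\lceil\log_2K\rceil\log(32M).$$

Suppose that $\Lambda\le d$, that $C_0\Lambda\log^4k\le k$, and that

$$\rho>3\sqrt\Lambda+C_0\sqrt{2d\Lambda\log^4k/k}.$$

If $\mu(f\le0)\ge\alpha$, then the points certified positive by trees of size at most $K$ have outer measure at most $\alpha$.

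The proof follows the larger subtree, as in size–width arguments for tree-like resolution [3].

*Proof.* Append an independent uniform variable to each data point, so that the sample space has no atoms. Put

$$\alpha_n=\alpha(32M)^{n-\lceil\log_2K\rceil}.$$

For a set $D$ of samples, let $\mathcal C_n(D)$ be the set of centres that have a tree of size at most $2^n$ whose root contains $D$. We show by induction on $n$:

> If $D$ has measure at least $\alpha_n$, then $\mathcal C_n(D)$ has outer measure at most $\alpha_n$.

The theorem is the case $D=\{f\le0\}$ and $n=\lceil\log_2K\rceil$.

For $n=0$, consider the box $u_j=\sup_Dz_j$. By Assumption 5.2, its model excludes the ball at every centre in $\mathcal C_0(D)$. Theorem 5.1 with $\theta=1/2$ gives the claim.

Let $n\ge1$. We peel $D_0=D$ in rounds $t=0,\dots,2^{n+2}-1$. In round $t$, for $j=1,\dots,M$ in turn, remove a set $E_{t,j}$ of measure $\alpha_n/(2^{n+3}M)$ on which $z_j$ is largest among the remaining samples. Let $D_t$ be what remains after $t$ rounds. The final set $D_*$ has measure at least $\alpha_n/2\ge\alpha_0$.

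For a dyadic interval $I$ of $2^i$ rounds with $i<n$, put $E_{I,j}=\bigcup_{t\in I}E_{t,j}$. Its measure is $\alpha_i(16M)^{n-i}/(8M)\ge\alpha_i$. We claim that

$$\mathcal C_n(D)\subseteq\mathcal C_0(D_*)\cup\bigcup_{i<n}\ \bigcup_{|I|=2^i}\ \bigcup_j\mathcal C_i(E_{I,j}).\tag{12}$$

Take a tree of size at most $2^n$ whose root contains $D$. Regard each tightening node as having a side leaf. Descend from the root to the larger child, or to the only child of a tightening node. Maintain a counter $t$, initially $0$, such that the current box contains $D_t$.

After a change of sign if necessary, the next child adds $z_j\le\vartheta$. Let the side subtree have size $s$, and choose $i$ with $s\le2^i<2s$. Then $i<n$. Let $I$ be the first dyadic interval of length $2^i$ that starts at or after $t$. There are two cases.

- If $\vartheta<\inf_{E_{I,j}}z_j$, then the side box contains $E_{I,j}$, and the centre lies in $\mathcal C_i(E_{I,j})$. At a tightening node, we take this infimum as $\vartheta'$.
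- Otherwise $z_j\le\vartheta$ on all samples that remain after $I$. We move the counter to the end of $I$ and continue.

Each move increases the counter by less than $4s$, so the counter stays within the available rounds. If the descent reaches a leaf, that leaf contains $D_*$. This proves (12).

By induction, the right side of (12) has outer measure at most

$$\alpha_0+\sum_{i<n}2^{n+2-i}M\alpha_i\le\alpha_n\Big(\frac1{32}+\frac{4M}{16M-1}\Big)<\alpha_n.\qquad∎$$

## 6 Optimal certified accuracy and sharpness

### 6.1 Hiding a codeword in Gaussian moments

We use a result of Guruswami [19, Theorem 4], in the form stated in [9, Propositions 4.2 and 4.5]. Bits are written as $\pm1$.

**Lemma 6.1.** For $n=42\cdot8^{i+1}$ with $i\ge1$, there is a binary linear code of length $n$ that can be decoded from $n/60$ errors in polynomial time. In a uniformly random codeword, any at most $n/30-1$ bits are independent and uniform.

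For an integer $m\ge1$, put

$$\beta_0=1/2000,\qquad\omega=7\sqrt m,\qquad\delta=\beta_0/\omega,\qquad s_0(t)=\operatorname{sign}\sin(\omega t).$$

Call $t\in\mathbb R$ *clean* for the bit $b$ if $s_0(t)=b$, $|t|\le10$, and $t$ is at distance at least $2\delta$ from $(\pi/\omega)\mathbb Z$.

**Lemma 6.2.** There is a function $s:\mathbb R\to[-1,1]$ that is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $m$ and has the following property. For $b=\pm1$, a sample from the probability measure $\nu_b=(1+bs)\gamma$ is clean for $b$ with probability at least $1-1/200$.

*Proof.* The part of $e^{i\omega t}$ below degree $m$ has squared norm

$$\sum_{j<m}e^{-\omega^2}\omega^{2j}/j!\le2^me^{-\omega^2/2}.$$

Since $s_0(t)=\frac4\pi\sum_{j\text{ odd}}\sin(j\omega t)/j$, the corresponding part of $s_0$ has norm at most $2^{1+m/2}e^{-\omega^2/4}$.

By hypercontractivity, a polynomial $p$ of degree less than $m$ satisfies $\|p\|_2\le3^m\mathbb E_\gamma|p|$. Hence $|\mathbb E_\gamma[s_0p]|\le(\beta_0/2)\mathbb E_\gamma|p|$. The Hahn–Banach theorem gives a function $s_1$ with $|s_1|\le\beta_0/2$ such that $s_0-s_1$ is orthogonal to all such $p$.

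Put $s=(s_0-s_1)/(1+\beta_0/2)$. Then $|s-s_0|\le\beta_0$ and $\nu_b\le2\gamma$. The three conditions for being clean fail with probabilities at most $\beta_0$, $\beta_0$ and $8\beta_0$, respectively. ∎

### 6.2 A task on which an affine classifier is optimal

Let $d$ be a code length from Lemma 6.1, and define the task $\mathcal D_{d,m}$ as follows. Draw a uniform codeword $(c_1,\dots,c_d)$. The label is $c_1$. Given the codeword, draw independently $x_1=c_1|\xi|$ with $\xi$ standard normal, and $x_i\sim\nu_{c_i}$ for $i\ge2$.

The labels are balanced and equal $\operatorname{sign}x_1$. The *certified accuracy* is the probability that a sample is certified with its own label.

**Theorem 6.3.**

1. An NN (1) of size polynomial in $d$ and $m$ is correct and robust at radius $c\sqrt{d/m}$ on $\mathcal D_{d,m}$, with probability at least $1-e^{-cd}$.
2. Fix $A\ge1$ and let $m=\lceil\log^{A+5}d\rceil$. Consider all classifiers $f$, with all models for $\{f\le0\}$ and $\{f\ge0\}$ of size at most $\exp(\log^Ad)$, or at most $d^2$ if that is larger. For each fixed $\rho>0$, the supremum of the certified accuracy tends to
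$$\tfrac12+\Phi(-2\rho)$$
as $d\to\infty$. The affine classifier $f(x)=x_1+\rho$ attains this value with the relaxation (6).
3. Fix $A\ge1$, and let $m=1$ and $\rho\le\sqrt d$. Let Assumption 5.2 hold with $R,M\le d^A$. If trees of size at most $K$ give certified accuracy greater than $1/2+1/d$, then
$$\log(2K)\ge c_A\,\rho^2/\log^5d,$$
where $c_A>0$ depends only on $A$.

*Proof.* We first check Assumption 2.1 with $k=\lfloor md/40\rfloor$. Given the codeword, the expectation of a monomial is a product over the coordinates. Each factor is a Gaussian moment plus a multiple of $c_i$. For $i\ge2$, that multiple vanishes unless the exponent of $x_i$ is at least $m$.

A monomial of degree at most $k$ therefore involves at most $1+d/40\le d/30-1$ bits. These bits are independent and uniform, so the expectation is the Gaussian one.

*Part 1.* For $l=0,\dots,2d$, we define a continuous piecewise linear function $r_l$. Replace each jump of $s_0$ at a point $a\in[-11,11]$ by a ramp on

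$$\Big[a+\frac{l\delta}{2d+1},\ a+\frac{(l+1)\delta}{2d+1}\Big],$$

and keep $r_l$ equal to $\pm1$ and locally constant off these ramps.

A Boolean circuit of polynomial size decodes the first bit, and ReLU gates simulate it exactly on Boolean inputs. Apply this simulation to $(r_l(x_i))_{i\le d}$ and clip the output to $[-1,1]$. Let $f$ be the sum of these outputs over $l$.

Each coordinate lies inside a ramp for at most one $l$. So at every input, at least $d+1$ of the $2d+1$ copies receive Boolean values.

With probability at least $1-e^{-cd}$, at most $d/100$ of the coordinates $i\ge2$ are not clean. A perturbation of norm at most $\delta\sqrt{d/200}$ moves at most $d/200$ coordinates by $\delta$ or more. Every Boolean copy thus sees at most $1+d/100+d/200\le d/60$ errors and returns $c_1$. Hence $c_1f\ge1$ on the whole ball.

*Part 2.* For fixed $\alpha$ and $\theta$, we have $\Lambda=O(\log^Ad)$. The hypotheses of Theorem 5.1 hold for large $d$, and the error in (10) is $O(\log^{-1/2}d)$.

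Take any sequence of classifiers and models. Pass to a subsequence along which $\mu(f>0)$ tends to $\Phi(q)$ for some $q\in[-\infty,\infty]$. Let the measures of the certified positive and certified negative sets tend to $a_+$ and $a_-$.

Apply (10) and let $\theta\to0$. This gives

$$a_+\le\Phi(q-\rho),\qquad a_-\le\Phi(-q-\rho).$$

If one of the two sets in (10) has limiting measure zero, the corresponding inequality is trivial.

As the labels are balanced, the limiting accuracy is at most

$$\min\{\tfrac12,\Phi(q-\rho)\}+\min\{\tfrac12,\Phi(-q-\rho)\}.$$

This function of $q$ is even, increases on $[0,\rho]$ and decreases afterwards. Its maximum is $\frac12+\Phi(-2\rho)$.

For $f=x_1+\rho$, the relaxation (6) is exact. It certifies all samples with $x_1>0$ as positive, and all samples with $x_1<-2\rho$ as negative. Since $x_1$ is standard normal, it attains the maximum.

*Part 3.* Use Theorem 5.3 with $\alpha=1/d$, so that $\Lambda=O_A(\log d\cdot\log 2K)$. If the asserted inequality fails for a sufficiently small $c_A$, then all the numerical hypotheses of that theorem hold.

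Consequently either $\mu(f\le0)<1/d$, or the certified positive points have measure at most $1/d$. In both cases one label contributes at most $1/d$ to the certified accuracy, and the other at most $1/2$. ∎

In particular, on the task of part 2, no polynomial-size NN can be both robust at a fixed radius $\rho>0$ and exactly relaxed by (6) on almost all of the data.

### 6.3 Sharpness of the error term

The first term of (10) is sharp already for $\mu=\gamma$. The second is sharp in $d$, $k$ and $\log R$ simultaneously, up to logarithmic factors, within the class of all models.

**Proposition 6.4.** Let $n$ be a code length from Lemma 6.1, let $d$ be a multiple of $n-1$, and let $m\ge1$. Put $k=\lfloor mn/40\rfloor$ and $R=d(2k+4)^n$.

There are a distribution satisfying Assumption 2.1, sets $S,S'$ of measure at least $1/4$, and a model for $S'$ of size at most $R$ that excludes $B(\hat x,\rho)$ for all $\hat x\in S$, with

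$$\rho\ge c\sqrt{\frac{d\,\log(R/d)}{k\log k}}.$$

*Proof.* By Richter's theorem [17], the integrals of $j$ integrable functions against a measure are reproduced by a measure with at most $j$ atoms. Replace each $\nu_b$ by a measure with at most $k+2$ atoms, keeping its moments up to degree $k$ and its probability of being clean. Let $\mathcal O$ be the set of all these atoms.

Draw a uniform label. For each block of $n-1$ coordinates, draw an independent uniform codeword whose first bit is the label. Encode its other bits by $\nu_{\pm1}$. A monomial of degree at most $k$ involves at most $n/40$ bits, and these are independent and uniform given the label. So Assumption 2.1 holds as before.

For $v\in\mathcal O^{n-1}$, let $e_\pm(v)$ be the least number of coordinates of $v$ that are not clean, over the codewords with first bit $\pm1$. Let $S$ and $S'$ consist of the points of $\mathcal O^d$ for which the sum over the blocks of $e_+$, respectively $e_-$, is at most $d/100$. By Markov's inequality, both sets have measure at least $1/4$.

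The model is a linear program. It has one probability vector on $\mathcal O^{n-1}$ for each block, and it requires the total expectation of $e_-$ to be at most $d/100$. A feasible point defines a random vector $X$ with independent blocks. We set $\pi=\mathbb EX$ and $\pi_0=\mathbb E\|X\|^2$.

Codewords with different first bits differ in at least $2\lfloor n/60\rfloor\ge n/31$ other positions. Numbers that are clean for opposite bits are at least $4\delta$ apart. Therefore, for $\hat x\in S$,

$$\mathbb E\|\hat x-X\|^2\ge16\delta^2\Big(\frac d{31}-\frac{2d}{100}\Big)>\frac{\delta^2d}9.$$

Take $\rho=\delta\sqrt d/3$. Since $m\le80k/n$, we have $\rho\ge c\sqrt{dn/k}$, and $n=\log(R/d)/\log(2k+4)$. ∎

## 7 Conclusion

We have shown that, on data with enough Gaussian moments, semidefinite verification is subject to Gaussian isoperimetry whichever NN is used. The error term is optimal up to logarithmic factors among the relaxations of Definition 3.2. For the task of Theorem 6.3(2), the inequality determines the optimal certified accuracy asymptotically. Depth and width then bring no advantage over an affine classifier, although a small and very robust NN exists.

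Three questions remain open. The first is whether the inequality extends to relaxations that multiply the ball constraint by other constraints, as the full Lasserre hierarchy does. The second is whether the sharp constant survives adaptive bound tightening. The third is which reference distributions can replace the Gaussian.
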